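# Weak Nets Determine the Regret of Online Linear Classification under Every Distributional Constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

Smoothing is one of many ways to constrain an online adversary so that linear classifiers become learnable. We determine the regret under all of them. Suppose that the adversary draws each instance from a distribution of its choice in an arbitrary class $\mathcal U$ on $\mathbb R^d$. Let $H(\epsilon)$ be the logarithm of the number of points needed to meet every convex set that has mass at least $\epsilon$ under some $\mu\in\mathcal U$. Up to a factor polynomial in $d$ and $\log T$, we show that the minimax regret is $\sup_\epsilon\min\{\epsilon T,\sqrt{\epsilon TH(\epsilon)}\}$, and that the minimax number of mistakes in the realizable case is $\sup_\epsilon\min\{\epsilon T,H(\epsilon)\}$. Both formulas hold for oblivious and for adaptive adversaries. Hence adaptivity never changes the rate, and every learnable constraint can be relaxed to a smoothness constraint on convex sets with the same rate. We prove a counterpart for all classes definable in an o-minimal structure, which include neural networks with the usual activations.

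## 1 Introduction

Linear classifiers are easy to learn from i.i.d. data and impossible to learn from adversarial data [Lit88]. Much recent work asks what must be assumed of an adversary to recover sublinear regret. In the model of [RST11], an assumption is a class $\mathcal U$ of distributions, and each instance is drawn from a member of $\mathcal U$ chosen by the adversary.

Blanchard and Kpotufe [BK25] characterized the learnable pairs $(\mathcal F,\mathcal U)$ through two sequential dimensions, one for oblivious adversaries and VC classes, and one for adaptive adversaries. For linear classifiers they found that the two notions of learnability coincide and reduce to a form of smoothness. That result is qualitative. Its proof uses compactness and Euclidean packing numbers, and the authors point out that the two rates may differ. They also ask for complexity measures that give sharp rates.

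This leaves the main quantitative questions open, even for linear classifiers. What is the optimal regret under a given constraint? Can adaptivity increase it? Can some assumption yield much lower regret than every smoothness assumption it implies?

We answer all three. The regret is determined by a static geometric quantity, the size of the smallest *weak $\epsilon$-net* shared by all distributions in $\mathcal U$. It follows that the answer to the last two questions is no, up to factors polynomial in the dimension and in $\log T$.

Our results are information-theoretic. The learner knows $\mathcal U$, and we do not address running time.

### 1.1 Formal Results Outline

**Linear Classifiers.** For every $\mathcal U$ on $\mathbb R^d$, we determine the oblivious and adaptive minimax regrets, both agnostic and realizable, up to a factor $\mathrm{poly}(d,\log T)$ that does not depend on $\mathcal U$ (Theorem 1). The main work is the lower bound. It turns the absence of a small weak net into a strategy for an *oblivious* adversary, through a new comparison theorem for point sets (Proposition 10).

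**Definable Classes.** In an o-minimal structure, the adaptive regret of each definable class is bounded by a net entropy. That entropy in turn lower bounds the oblivious regret of another definable class (Theorem 2). Thus a rate holds for all definable classes against oblivious adversaries if and only if it holds for all of them against adaptive ones (Corollary 3).

**Instantiations and Implications.** Every learnable $\mathcal U$ lies in a smoothed class with the same regret for linear classifiers (Corollary 4). Theorem 1 extends to polynomial classifiers, polytopes, oblique decision trees and threshold networks (Corollary 5). It fails for subclasses of halfplanes (Proposition 6).

### 1.2 Related Works

**Smoothed Online Learning.** For distributions with bounded density, near-optimal adaptive regret is known for all VC classes [HRS24]. For linear classifiers, [BS22] give efficient algorithms under smoothness and directional smoothness. Brackets were used against adaptive adversaries in [HRS20], and were defined for arbitrary $\mathcal U$ in [BRS23]. Our upper bounds combine these brackets with chained Hedge [CGGG17] and the triangulation idea of [BKMS21]. What is new is that this approach is nearly optimal for every $\mathcal U$.

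**Minimal Assumptions.** Besides [BK25], the closest work is [BSR26]. It shows that $\mathcal U$ is learnable for *all* VC classes exactly when it is smooth, in a generalized sense, on all measurable sets. Its hard classes are thresholds for an ordering built from $\mathcal U$, so it does not determine the regret of a given class such as halfspaces.

**Geometry and Model Theory.** Weak nets for a single measure are classical [HW87, ABFK92]. We use Forster's transform [Bar98, For02] in the form of [HKLM20, DKT21], and distal cell decompositions [CS15, CGS20]. Theorem 2 was inspired by Simon's theorem that generically stable measures in distal theories are smooth, in the model-theoretic sense [Sim13].

## 2 Formal Setup and Preliminaries

### 2.1 Distributionally-Constrained Online Learning

We use the model of [BK25]. Fix a class $\mathcal F$ of binary classifiers, a nonempty class $\mathcal U$ of Borel distributions on $\mathbb R^d$, and a horizon $T\ge2$. In round $t$ the adversary picks $\mu_t\in\mathcal U$ and a measurable labeling $f_t$. The learner sees $x_t\sim\mu_t$, makes a possibly randomized prediction $\hat y_t$, and then sees $y_t=f_t(x_t)$.

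An *oblivious* adversary fixes all $(\mu_t,f_t)$ in advance, and an *adaptive* one may use the history. The respective regrets are
$$\mathbb E\sum_t\mathbf 1[\hat y_t\ne y_t]-\inf_{f\in\mathcal F}\mathbb E\sum_t\mathbf 1[f(x_t)\ne y_t],\qquad \mathbb E\Big[\sum_t\mathbf 1[\hat y_t\ne y_t]-\inf_{f\in\mathcal F}\sum_t\mathbf 1[f(x_t)\ne y_t]\Big].$$
Their minimax values satisfy $\mathcal R_T^{\rm ob}(\mathcal F,\mathcal U)\le\mathcal R_T^{\rm ad}(\mathcal F,\mathcal U)$. A star marks the *realizable* case, where the comparator term is zero. A pair is *learnable* if its minimax regret is $o(T)$.

We write $\mathcal F_{\rm lin}=\{x\mapsto\mathbf 1[\langle a,x\rangle+b\ge0]\}$. The symbol $\log$ is base 2, and $\lesssim$ hides universal constants.

### 2.2 Net Entropy

**Definition 1.** Let $\mathcal W$ be a family of Borel sets. A set $W$ is *$\epsilon$-heavy* if $\mu(W)\ge\epsilon$ for some $\mu\in\mathcal U$. An *$\epsilon$-net* is a set of points that meets every $\epsilon$-heavy $W\in\mathcal W$. If $N(\epsilon)\le\infty$ is the least size of an $\epsilon$-net, the **net entropy** is $H_{\mathcal W}(\epsilon)=\log(2+N(\epsilon))$.

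For a non-increasing function $H:(0,1]\to[1,\infty]$, put
$$\Phi_T(H)=\sup_{\epsilon\in(0,1]}\min\big\{\epsilon T,\sqrt{\epsilon TH(\epsilon)}\big\},\qquad \Phi^\star_T(H)=\sup_{\epsilon\in(0,1]}\min\{\epsilon T,H(\epsilon)\}.$$
Then $1\le\Phi_T^\star\le\Phi_T$. For $a,b\ge1$,
$$L(\epsilon)\le bH(\epsilon/a)\ \text{ for all }\epsilon\quad\Longrightarrow\quad\Phi_T(L)\le ab\,\Phi_T(H),\quad\Phi^\star_T(L)\le ab\,\Phi^\star_T(H).\tag{1}$$

## 3 Minimax Regret for Linear Classifiers

Let $\mathcal C$ be the family of convex Borel subsets of $\mathbb R^d$. Nets for $\mathcal C$ are called weak nets.

**Theorem 1.** *There is a universal constant $C$ such that, for all $d\ge1$, all $T\ge2$ and every $\mathcal U$ on $\mathbb R^d$, with $\Gamma=(2d\log T)^C$,*
$$\Gamma^{-1}\Phi_T(H_{\mathcal C})\le\mathcal R^{\rm ob}_T(\mathcal F_{\rm lin},\mathcal U)\le\mathcal R^{\rm ad}_T(\mathcal F_{\rm lin},\mathcal U)\le\Gamma\,\Phi_T(H_{\mathcal C}),$$
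$$\Gamma^{-1}\Phi^\star_T(H_{\mathcal C})\le\mathcal R^{{\rm ob},\star}_T(\mathcal F_{\rm lin},\mathcal U)\le\mathcal R^{{\rm ad},\star}_T(\mathcal F_{\rm lin},\mathcal U)\le\Gamma\,\Phi^\star_T(H_{\mathcal C}).$$
*In each of the four settings, the pair is learnable if and only if $H_{\mathcal C}(\epsilon)<\infty$ for all $\epsilon$.*

The proof is in Appendices A and B. It loses $O(d^{35}\log T)$ in the lower bounds and $O(d^4\log^{3/2}T)$ in the upper bounds. We have not optimized these exponents.

For example, if $H_{\mathcal C}(\epsilon)\asymp\epsilon^{-p}$, the two rates are $T^{\max\{1/2,\,p/(p+1)\}}$ and $T^{p/(p+1)}$. If $\mathcal U$ contains all distributions on a set of $N\le2^T$ points, they are $\sqrt{T\log N}$ and $\log N$.

We give some intuition for the lower bound. Without a small net, we can find many heavy convex sets, each of which avoids a representative point of every earlier one. The adversary would like to run a binary search among them. The obstacle is that each set may see almost all the others on the same side, as happens for the faces of a convex body.

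For points on a line, the way out is antisymmetry: two distinct points see each other on opposite sides. We prove an analogue in $\mathbb R^d$. We attach polynomially many halfspaces to any sample, so that if two samples see each other's halfspaces in the same way, then a canonical point of the first lies in the convex hull of the second. Counting then yields a split of every large subfamily that costs only $\mathrm{poly}(d,\log T)$ bits.

## 4 Minimax Regret for Definable Classes

Fix an o-minimal expansion of the real field [vdD98], such as the real field with the exponential function [Wil96]. A family $(W_\theta)$ is *definable* if $\{(\theta,x):x\in W_\theta\}$ is first-order definable with real parameters. We identify sets with their indicators. In the exponential field, every fixed network architecture with ReLU, sigmoid, tanh or softmax units gives a definable class.

**Theorem 2.** *The following statements hold for all $\mathcal U$ and $T\ge2$, with $\mathcal W$, $\mathcal G$ and $C$ independent of both.*

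1. *For every definable class $\mathcal F$ on $\mathbb R^d$ there are a definable family $\mathcal W$ and a constant $C$ with $\mathcal R_T^{\rm ad}(\mathcal F,\mathcal U)\le C(\log T)^{3/2}\,\Phi_T(H_{\mathcal W})$. If $H_{\mathcal W}$ is finite everywhere, this regret is $o(T)$.*
2. *For every definable family $\mathcal W$ on $\mathbb R^d$ there are a definable class $\mathcal G$ and a constant $C$ with $\mathcal R_T^{\rm ob}(\mathcal G,\mathcal U)\ge\Phi_T(H_{\mathcal W})/(C\log T)$. If $H_{\mathcal W}$ is infinite somewhere, this regret is linear.*

*Both statements also hold in the realizable case, with $\Phi_T^\star$ in place of $\Phi_T$.*

Combining the two parts gives the following.

**Corollary 3.** *For any $\mathcal U$, the following are equivalent:*

- *every definable class is learnable against oblivious adversaries;*
- *every definable class is learnable against adaptive adversaries;*
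- *every definable family has a finite $\epsilon$-net for each $\epsilon$.*

*Moreover, for each exponent $a$, all definable classes have oblivious regret $\tilde O(T^a)$ if and only if they all have adaptive regret $\tilde O(T^a)$.*

## 5 Instantiations of the Regret Bounds

The proofs for this section are in Appendix C.

### 5.1 Smoothed Settings

For a distribution $\mu_0$ and a function $\rho$ with $\rho(t)\to0$ as $t\to0$, the generalized smoothed class of [BK25] is
$$\mathcal U_{\mu_0,\rho}(\mathcal C)=\{\mu:\mu(W)\le\rho(\mu_0(W))\text{ for all }W\in\mathcal C\}.$$
For linear classifiers, nothing is gained by considering any other kind of constraint.

**Corollary 4.** *If $(\mathcal F_{\rm lin},\mathcal U)$ is learnable, there are $\mu_0$ and $\rho$ such that $\mathcal U\subseteq\mathcal U_{\mu_0,\rho}(\mathcal C)$ and, for all $T$,*
$$\mathcal R^{\rm ad}_T(\mathcal F_{\rm lin},\mathcal U_{\mu_0,\rho}(\mathcal C))\le\mathrm{poly}(d,\log T)\cdot\mathcal R^{\rm ob}_T(\mathcal F_{\rm lin},\mathcal U).$$
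*The same holds in the realizable case.*

### 5.2 Classes Built from Linear Classifiers

**Corollary 5.**

1. *For a measurable feature map $\varphi$ into $\mathbb R^d$, Theorem 1 holds for $\mathcal F_{\rm lin}\circ\varphi$, with $H_{\mathcal C}$ computed for the image of $\mathcal U$ under $\varphi$.*
2. *Let $\Psi$ be a set of Boolean functions of $p$ bits, and let $\mathcal F_{\rm lin}\subseteq\mathcal F\subseteq\{\psi(f_1,\dots,f_p):\psi\in\Psi,\ f_i\in\mathcal F_{\rm lin}\}$. Then Theorem 1 holds for $\mathcal F$ with $\Gamma=\mathrm{poly}(d,p,\log|\Psi|,\log T)$.*

Part 1 covers polynomial classifiers. Part 2 covers polytopes, oblique decision trees and threshold networks, with $\Gamma$ polynomial in their size. It also covers ReLU networks, with a constant that depends on the architecture.

### 5.3 Subclasses of Linear Classifiers

The lower bound needs the full class of halfspaces, and $\mathcal G$ cannot always be taken equal to $\mathcal F$ in Theorem 2. The following example is a planar version of the VC-1 tree classes studied in [BK25].

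**Proposition 6.** *There are a one-parameter semialgebraic class $\mathcal F$ of halfplanes and a class $\mathcal U$ with $\mathcal R^{\rm ob}_T(\mathcal F,\mathcal U)=o(T)$ and $\mathcal R^{{\rm ad},\star}_T(\mathcal F,\mathcal U)\ge T/2$.*

## 6 Conclusion

For linear classifiers, a distributional constraint affects the regret only through the size of its weak nets, up to factors polynomial in $d$ and $\log T$. Two questions remain.

**Open question 1:** *What is the optimal dependence on $d$ of the ratio between adaptive and oblivious regret?*

**Open question 2:** *For which definable classes does the conclusion of Theorem 1 hold without enlarging the class? Are sigmoid networks among them?*

## A Proofs for Oblivious Adversaries

### A.1 Preliminaries

We use the following known results. In (F1) and (F2), $\mathcal G$ is a Borel-parametrized class of VC dimension $v\ge1$.

**(F1)** [DL01] There is a universal $c_0\ge1$ with the following property. If $\nu(W)=1$ and $m\ge c_0v/\delta^2$, some tuple in $W^m$ has empirical measure within $\delta/4$ of $\nu$ on all sets $\{g\ne g'\}$ with $g,g'\in\mathcal G$.

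**(F2)** [Hau95] For every $\mu$ and $\eta\le1/2$, the class $\mathcal G$ splits into $\eta^{-O(v)}$ parts, within each of which $\mu(g\ne g')\le\eta$.

**(F3)** [HKLM20], [DKT21, Section 2] Take a finite multiset of nonzero vectors in a space $V$. Suppose that every proper nonzero subspace $V'$ contains less than a fraction $\dim V'/\dim V$ of them. Then $V$ has an inner product in which the normalized vectors have second moment matrix $\mathrm{Id}/\dim V$.

**(O1)** [vdD98] Definable sets are Borel, and definable classes have finite VC dimension.

**(O2)** (Cell decomposition [vdD98].) Let $(W_\xi)$ be a definable family on $\mathbb R^r\times\mathbb R$. There are finitely many definable families of functions $\psi_{j,\xi}:\mathbb R^r\to\mathbb R$ and of sets $V_{j,\xi}\subseteq\mathbb R^r$ such that each $W_\xi$ is a Boolean combination of the sets $V_{j,\xi}\times\mathbb R$, $\{(z,y):y\ge\psi_{j,\xi}(z)\}$ and $\{(z,y):y\le\psi_{j,\xi}(z)\}$.

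**(O3)** (Distal cell decomposition [CS15, Theorem 21], [CGS20, Section 2].) For a definable family $\mathcal W$ on $\mathbb R^r$, there are an integer $c$ and definable families $W^-_\xi,W^+_\xi$, indexed by $\xi\in[c]\times(\mathbb R^r)^c$, with the following property. For each $W\in\mathcal W$ and each finite $P$ with $|P|\ge2$, some $\xi\in[c]\times P^c$ satisfies $W^-_\xi\subseteq W\subseteq W^+_\xi$ and $W_\xi^-\cap P=W_\xi^+\cap P$. Here $W_\xi^-$ and $W^+_\xi$ are the intersection and the union of the sets whose parameters lie in the cell indexed by $\xi$.

### A.2 From Trees to Regret

An **$(\alpha,\eta)$-tree** for $(\mathcal G,\mathcal U)$ is a complete binary tree with a distribution $\mu_w\in\mathcal U$ at each inner node $w$ and a function $g_\ell\in\mathcal G$ at each leaf $\ell$. For two leaves $\ell,\ell'$ below $w$, we require $\mu_w(g_\ell\ne g_{\ell'})\ge\alpha$ if they lie below different children of $w$, and $\mu_w(g_\ell\ne g_{\ell'})\le\eta$ otherwise.

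This is a variant of the shattered trees of [BK25]. The next lemma adapts the block argument of [BPS09, BK25].

**Lemma 7.** *Suppose that there is an $(\alpha,\frac1{100T})$-tree of depth $D$, with $1\le D\le\alpha T/2$. Then $\mathcal R_T^{{\rm ob},\star}(\mathcal G,\mathcal U)\ge D/4$ and $\mathcal R_T^{\rm ob}(\mathcal G,\mathcal U)\ge\sqrt{\alpha TD}/20$.*

**Proof.** For each inner node $w$ and bit $b$, fix the function $g_{w,b}$ of some leaf below child $b$. Put $Z_w=\{g_{w,0}\ne g_{w,1}\}$ and $\alpha_w=\mu_w(Z_w)\ge\alpha$.

Draw a uniform leaf $\ell$, whose path has nodes $w_1,\dots,w_D$ and bits $b_1,\dots,b_D$. Use $D$ blocks of length $s=\lfloor T/D\rfloor\ge T/(2D)\ge1/\alpha$, and play $\mu_{w_j}$ in block $j$. Label any leftover rounds by $g_\ell$.

*Realizable case.* First label block $j$ by $g_{w_j,b_j}$. With probability at least $1-1/e$, some instance in the block falls in $Z_{w_j}$. At the first such round the learner has no information about $b_j$, so it errs with probability $1/2$. The number of these first-hit mistakes is at most $D$ and has mean at least $0.31D$. Labeling all rounds by $g_\ell$ changes the run with probability at most $1/100$. Hence some fixed $\ell$ forces $0.3D$ expected mistakes.

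*Agnostic case.* In block $j$, write $w=w_j$ and $\gamma=1/(8\sqrt{\alpha_ws})\le1/8$. Independently in each round, label by $g_{w,b_j}$ with probability $\frac12+\gamma$, and by $g_{w,1-b_j}$ otherwise.

Given $w$, the laws of the data through block $j$ under $b_j=0$ and $b_j=1$ have KL divergence at most $11\gamma^2\alpha_ws<0.18$. By Pinsker's inequality, their total variation distance is at most $0.3$. So when $x_t\in Z_w$, the prediction differs from $g_{w,b_j}(x_t)$ with probability at least $0.35$, at an expected excess loss of $2\gamma$. Outside $Z_w$, the function $g_{w,b_j}$ has no loss. The expected excess loss in the block is therefore at least $0.7\gamma\alpha_ws\ge\sqrt{\alpha s}/12$.

Replacing the block comparators by $g_\ell$ costs at most $1/100$ in total. The expected regret is thus at least $D\sqrt{\alpha s}/12-1/100\ge\sqrt{\alpha TD}/20$. Fixing $\ell$ and the label coins gives an oblivious adversary. ∎

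### A.3 From Comparison Schemes to Trees

**Definition 2.** Let $\mathcal G$ have VC dimension $v$, and let $\delta\in(0,1]$ and $m\ge c_0v/\delta^2$. An **$(m,M,\delta)$-comparison scheme** for $(\mathcal W,\mathcal G)$ assigns to each tuple $S=(x_1,\dots,x_m)$:

- classifiers $g_{S,1},\dots,g_{S,M}\in\mathcal G$;
- a type $\tau(S)$, from a set of size at most $2^{3mM}$;
- a set $P(S)$ of at most $m$ points.

It must have the following property. Suppose that $S'=(x'_1,\dots,x'_m)$ has $\tau(S')=\tau(S)$, and that
$$\#\{k:g_{S',u}(x_k)\ne g_{S,u}(x'_k)\}\le\delta m\quad\text{for every }u\in[M].\tag{2}$$
Then $P(S)$ meets every $W\in\mathcal W$ that contains all points of $S'$.

**Proposition 8.** *Suppose that $(\mathcal W,\mathcal G)$ has an $(m,M,\delta)$-comparison scheme and that $\mathcal G$ contains both constant functions. Then, for every $\mathcal U$,*
$$\mathcal R^{\rm ob}_T(\mathcal G,\mathcal U)\gtrsim\frac{\Phi_T(H_{\mathcal W})}{mM^2\log T},\qquad\mathcal R^{{\rm ob},\star}_T(\mathcal G,\mathcal U)\gtrsim\frac{\Phi^\star_T(H_{\mathcal W})}{mM^2\log T}.$$
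*If $H_{\mathcal W}(\epsilon)=\infty$ for some $\epsilon$, both regrets are linear in $T$.*

**Proof.** Fix $\epsilon$, and put $\alpha=\delta\epsilon/4$, $\eta=1/(100T)$ and $\Lambda=2^{mM}$. Let $b=\lceil c_1mM\log T\rceil$ for a large universal constant $c_1$, and let $\beta=bM$. Note that $v\le m$ and $1/\delta\le\beta$. We first show that, for every integer $D\ge1$,
$$H_{\mathcal W}(\epsilon)\ge\beta(D+1)\quad\Longrightarrow\quad\text{there is an }(\alpha,\eta)\text{-tree of depth }D.\tag{3}$$

*Step 1: a greedy sequence.* Let $N=2^{\beta D}$. By assumption, no set of fewer than $mN$ points is an $\epsilon$-net. So for $i=1,\dots,N$ we can choose $W_i\in\mathcal W$ that misses $\bigcup_{l<i}P(S_l)$, and $\mu_i\in\mathcal U$ with $\mu_i(W_i)\ge\epsilon$. We then choose $S_i\in W_i^m$ by applying (F1) to $\mu_i(\cdot\mid W_i)$. Write $g_{i,u}=g_{S_i,u}$.

The *view* $V(l,i)$ is the $m\times M$ binary matrix whose $(k,u)$ entry is the value of $g_{i,u}$ at the $k$-th point of $S_l$. The distance between two views is the largest fraction of entries in which they differ within one column. By Definition 2 and the greedy choice,
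$$l\ne i\ \text{ and }\ \tau(S_l)=\tau(S_i)\quad\Longrightarrow\quad\operatorname{dist}(V(l,i),V(i,l))>\delta.\tag{4}$$

*Step 2: every large set of indices splits.* Let $\Omega\subseteq[N]$ with $|\Omega|\ge2^b$. For $l\in\Omega$, let $V_l$ be a most frequent value of $V(l,i)$ over $i\in\Omega$. Call $i$ *unusual for $l$* if $\operatorname{dist}(V(l,i),V_l)>\delta/2$.

The pair $(\tau(S_l),V_l)$ is constant on some $\Omega'\subseteq\Omega$ with $|\Omega'|\ge|\Omega|/\Lambda^4\ge2$. By (4) and the triangle inequality, in each pair of distinct elements of $\Omega'$ one is unusual for the other. Hence some $l\in\Omega'$ has at least $(|\Omega'|-1)/2\ge|\Omega'|/4$ unusual indices.

At least $|\Omega|/(4\Lambda^5)$ of these indices share one view from $l$. Call this set $\Omega_1$. Let $\Omega_0=\{i\in\Omega:V(l,i)=V_l\}$, which has size at least $|\Omega|/\Lambda$. The two views differ in more than $\delta m/2$ entries of some column $u$. By the choice of $S_l$,
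$$\mu_l(g_{i,u}\ne g_{j,u})\ge\epsilon(\delta/2-\delta/4)=\alpha\qquad(i\in\Omega_0,\ j\in\Omega_1).$$
By (F2), we can shrink each set by a factor $\eta^{-O(v)}$ so that $\mu_l(g_{i,u}\ne g_{j,u})\le\eta$ within it. If $c_1$ is large enough, both sets still have size at least $2^{-b}|\Omega|$.

*Step 3: one column gives a deep tree.* For nonempty $\Omega$, let $r_u(\Omega)\ge0$ be the largest depth of an $(\alpha,\eta)$-tree with leaves in $\{g_{i,u}:i\in\Omega\}$. We claim that $|\Omega|\ge2^{bs}$ implies $\sum_ur_u(\Omega)\ge s$.

This is trivial for $s=0$. For $s\ge1$, split $\Omega$ as in Step 2. Placing $\mu_l$ at the root shows that $r_u(\Omega)\ge1+\min\{r_u(\Omega_0),r_u(\Omega_1)\}$ for the chosen column $u$. Apply the induction hypothesis to the set that attains the minimum. All other ranks are monotone in $\Omega$, so the claim follows. Taking $\Omega=[N]$ and $s=MD$ proves (3).

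*Step 4: conclusion.* Let $h=\min\{H_{\mathcal W}(\epsilon),\epsilon T\}$ and $D=\lfloor h/(8\beta)\rfloor$. If $D\ge1$, then (3) applies and $h/(16\beta)\le D\le\alpha T/2$. Lemma 7 gives
$$\mathcal R_T^{{\rm ob},\star}\gtrsim h/\beta,\qquad\mathcal R_T^{\rm ob}\gtrsim\sqrt{\epsilon Th}/\beta .$$
If $D=0$, the same bounds follow from Lemma 7 applied to the tree of depth one formed by the two constants, with $\alpha=1$. Now take the supremum over $\epsilon$.

If $H_{\mathcal W}(\epsilon)=\infty$, then (3) allows $D=\lfloor\alpha T/2\rfloor$, and Lemma 7 gives linear regret. ∎

### A.4 A Comparison Scheme for Convex Sets and Halfspaces

Put $n=d+1$ and $\bar x=(1,x)\in\mathbb R^n$. In this section $\|\cdot\|$ is the sup norm, $y_{\le r}$ consists of the first $r$ coordinates of $y$, and $\operatorname{dir}_r(y)=y_{\le r}/\|y_{\le r}\|$. For $J\subseteq[n]$, let $\mathbb R^J$ be the space of vectors supported on $J$.

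We first put a sample in a triangular version of Forster's position.

**Lemma 9.** *For every $S=(x_1,\dots,x_m)$ there are $I\subseteq[m]$, $J\subseteq[n]$ with $1\in J$, and a lower triangular matrix $B$ with positive diagonal, such that the following holds. The vectors $y_k=B\bar x_k$ with $k\in I$ lie in $\mathbb R^J$. For every $\theta\in\mathbb R^J$, at least $m/(2n^2)$ indices $k\in I$ satisfy*
$$|\langle\theta,y_k\rangle|\ge\|\theta\|_1\|y_k\|/(2n).\tag{5}$$

**Proof.** Among the nonzero subspaces $V$ that maximize $\#\{k:\bar x_k\in V\}/\dim V$, take one of least dimension. Let $I=\{k:\bar x_k\in V\}$. Comparison with $\mathbb R^n$ gives $|I|\ge m/n$. By minimality, (F3) applies and gives an inner product on $V$.

Let $J$ be the set of $r$ such that, on $V$, the $r$-th coordinate is not a linear combination of the earlier ones. Then $1\in J$. The rows of $B$ with index in $J$ are obtained by applying Gram–Schmidt to these coordinates, in order, in the dual of $V$. For $r\notin J$, row $r$ is the $r$-th coordinate minus a combination of earlier coordinates, chosen to vanish on $V$.

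Then $B$ has the required shape and maps $V$ isometrically onto Euclidean $\mathbb R^J$. For $\theta\ne0$, the numbers $\langle\theta,y_k\rangle^2/(\|\theta\|_2^2\|y_k\|_2^2)$ with $k\in I$ lie in $[0,1]$ and have average at least $1/n$. So at least a fraction $1/(2n)$ of them are at least $1/(2n)$. Since $\|\theta\|_2\ge\|\theta\|_1/\sqrt n$, these indices satisfy (5). ∎

Set $K=17n^2$, $Q=3000n^5$ and $\zeta=5K/Q\le1/(32n^3)$. The *pattern* $\pi(y)$ of $y\in\mathbb R^n$ is the list of bits
$$\mathbf 1[\pm(y_a-ty_b)\ge0],\qquad a\ne b,\quad t\in\{-1,-1+\tfrac1Q,\dots,1\}.$$
Its length is $M=O(n^7)$. If $\pi(y)=\pi(y')$ and the first coordinate of $y$ is nonzero, then
$$y\text{ and }y'\text{ have the same coordinate signs, and }\|\operatorname{dir}_r(y)-\operatorname{dir}_r(y')\|\le1/Q\text{ for all }r.\tag{6}$$
Indeed, $t=0$ gives the signs. If $b\le r$ maximizes $|y_b|$, then for each $a\le r$ the ratios $y_a/y_b$ and $y'_a/y'_b$ lie in the same closed grid interval of $[-1,1]$.

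**Proposition 10.** *The pair $(\mathcal C,\mathcal F_{\rm lin})$ has an $(m,M,\delta)$-comparison scheme with $\delta=1/(32n^3M)$ and $m=\lceil c_0n/\delta^2\rceil=O(n^{21})$.*

**Proof.** Given $S$, take $I,J,B$ from Lemma 9. Let $g_{S,u}(x)$ be the $u$-th bit of $\pi(B\bar x)$, which is a linear classifier. Let $\tau(S)=(I,J,(\pi(B\bar x_k))_{k\le m})$. Let $P(S)=\{c(S)\}$, where $c(S)$ is the average of the points $x_k$, $k\in I$, with weights proportional to $1/\|B\bar x_k\|$.

Suppose that $S'$, with matrix $B'$, has the same type and satisfies (2). It suffices to show that $c(S)$ lies in the convex hull of $S'$. Put
$$A=B'B^{-1},\qquad y_k=B\bar x_k,\qquad z_k=B\bar x'_k .$$
The matrix $A$ is lower triangular with positive diagonal. Call $k\in I$ *good* if $\pi(B'\bar x_k)=\pi(B\bar x'_k)$. By (2), at most $m/(32n^3)$ indices in $I$ are not good. Every good $k$ satisfies
$$y_k,\,Az_k\in\mathbb R^J,\qquad\pi(y_k)=\pi(Az_k),\qquad\pi(Ay_k)=\pi(z_k).\tag{7}$$
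For each $\theta\in\mathbb R^J$, at least $m/(4n^2)$ good indices satisfy (5).

By (7), $A$ nearly exchanges the directions of $y_k$ and $z_k$. We show that these directions are nearly equal, however badly $A$ is conditioned. Let $A_r$ be the top left $r\times r$ block of $A$, and let $E_r=\mathbb R^{J\cap[r]}\subseteq\mathbb R^r$. We prove by induction on $r$ that
$$A_rE_r=E_r,\quad\text{and}\quad\|v\|\le K\|v+A_rv/s\|\ \text{ for all }v\in E_r,\ s>0.\tag{$P_r$}$$
The constant $K$ does not grow with $r$, which is why the final bound is polynomial. The case $r=1$ holds because $A_1$ is a positive scalar.

*Step 1: $(P_r)$ implies that for good $k$, the directions $\operatorname{dir}_r$ of $z_k$, $Ay_k$ and $Az_k$ lie in $E_r$ and within $\zeta$ of $\operatorname{dir}_r(y_k)$.*

Let $a,a',e,e'$ be the directions $\operatorname{dir}_r$ of $y_k,Az_k,z_k,Ay_k$, in this order. They lie in $E_r$ by (7) and $A_rE_r=E_r$. By (6), $\|a-a'\|\le1/Q$ and $\|e-e'\|\le1/Q$.

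Choose $p,q>0$ with $A_ra=q^2e'$ and $A_re=p^2a'$. For $v=pa-qe$ and $s=pq$,
$$v+A_rv/s=p(a-a')+q(e'-e).$$
Hence $\|v\|\le2K\max(p,q)/Q$. Since $a$ and $e$ are unit vectors, $|p-q|\le\|v\|$, and so $\max(p,q)\|a-e\|\le2\|v\|$. Thus $\|a-e\|\le4K/Q$, which proves the claim.

*Step 2: $(P_r)$ implies $(P_{r+1})$.*

Write row $r+1$ of $A$ as $(Av)_{r+1}=\lambda v_{r+1}+\phi(v_{\le r})$, where $\lambda>0$. Fix $s>0$. By $(P_r)$, the map $v\mapsto v+A_rv/s$ is a bijection of $E_r$. So there is $\theta\in E_r$ with
$$\phi(v)=\langle\theta,v+A_rv/s\rangle\qquad(v\in E_r).$$

Suppose that $\theta\ne0$. Extend $\theta$ by zeros, pick a good $k$ that satisfies (5), and write $y=y_k$ and $z=z_k$. For the rest of this step, subscripts on $y$ and $z$ denote coordinates. Negating both vectors preserves (7) and Step 1, so we may assume that $\langle\theta,y\rangle>0$.

By (5), $\|y_{\le r}\|\ge\|y\|/(2n)$ and $\langle\theta,\operatorname{dir}_r(y)\rangle\ge\|\theta\|_1/(2n)$. By Step 1 and $\zeta\le1/(4n)$, each $w\in\{y,z,Ay,Az\}$ satisfies $\langle\theta,w_{\le r}\rangle\ge\|\theta\|_1\|w_{\le r}\|/(4n)$. Therefore
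$$(Ay)_{r+1}\ge\lambda y_{r+1}+\frac{\|\theta\|_1}{4n}\|y_{\le r}\|,\qquad\lambda z_{r+1}\le(Az)_{r+1}-\frac{\|\theta\|_1}{4ns}\|(Az)_{\le r}\|.\tag{8}$$
On the other hand, $(Ay)_{r+1}$ and $z_{r+1}$ have the same sign, by (6) and (7).

*Case $r+1\notin J$.* Here $y_{r+1}=(Az)_{r+1}=0$, so (8) gives opposite signs. Hence $\theta=0$, and $\phi$ vanishes on $E_r$. Since $E_{r+1}=E_r\times\{0\}$, property $(P_{r+1})$ follows.

*Case $r+1\in J$.* Here $E_{r+1}=E_r\times\mathbb R$, which $A_{r+1}$ preserves. We have $|y_{r+1}|\le2n\|y_{\le r}\|$. Applying (6) to $y$ and $Az$ at level $r+1$ gives
$$\frac{\|(Az)_{\le r}\|}{\|(Az)_{\le r+1}\|}\ge\frac1{2n}-\frac1Q\ge\frac1{4n},$$
so $|(Az)_{r+1}|\le4n\|(Az)_{\le r}\|$. If $\|\theta\|_1>16n^2(\lambda+s)$, then (8) again gives opposite signs. Hence $\|\theta\|_1\le16n^2(\lambda+s)$, which also holds when $\theta=0$.

Now let $v\in E_{r+1}$ and $w=v+A_{r+1}v/s$. Then
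$$v_{r+1}=\frac{s\,w_{r+1}-\langle\theta,w_{\le r}\rangle}{s+\lambda},\qquad\text{so}\qquad|v_{r+1}|\le(1+16n^2)\|w\|\le K\|w\|.$$
Also $\|v_{\le r}\|\le K\|w\|$ by $(P_r)$. This proves $(P_{r+1})$.

*Step 3: the convex hulls meet at $c(S)$.*

By Step 1 with $r=n$, every good $k$ has $z_k\in\mathbb R^J$ and $\|\operatorname{dir}_n(z_k)-\operatorname{dir}_n(y_k)\|\le\zeta$. Let $\sigma=\sum_{k\in I}\operatorname{dir}_n(y_k)$, and suppose that $\sigma$ is not a nonnegative combination of the good $z_k$. By Farkas' lemma, some $\theta\in\mathbb R^J$ with $\|\theta\|_1=1$ has $\langle\theta,\sigma\rangle<0$ and $\langle\theta,z_k\rangle\ge0$ for all good $k$.

Then $\langle\theta,\operatorname{dir}_n(y_k)\rangle\ge-\zeta$ for all good $k$. For the good indices that satisfy (5), this quantity must therefore be at least $1/(2n)$. For the indices that are not good, it is at least $-1$. Hence
$$\langle\theta,\sigma\rangle\ge\frac m{8n^3}-\zeta m-\frac m{32n^3}>0,$$
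a contradiction.

So $B^{-1}\sigma$ is a nonnegative combination of the vectors $\bar x'_k$. It is also a positive multiple of $(1,c(S))$. Comparing first coordinates shows that $c(S)$ is a convex combination of the points $x'_k$. ∎

Propositions 8 and 10 prove the lower bounds of Theorem 1, and the necessity of finite $H_{\mathcal C}$.

### A.5 A Comparison Scheme for Definable Families

Given $S$ and $S'$, say that a set *splits* $k$ if it contains exactly one of $x_k$ and $x'_k$.

**Proposition 11.** *For every definable family $\mathcal W$ on $\mathbb R^r$ there are a definable class $\mathcal G$ and a constant $C\ge1$ with the following property. For every $m$ there are $M$ and classifiers $g_{S,u}\in\mathcal G$, for $S\in(\mathbb R^r)^m$ and $u\in[M]$, such that for every $\delta>0$: if $S,S'$ satisfy (2) and*
$$g_{S,u}(x_k)=g_{S',u}(x'_k)\quad\text{for all }u,k,\tag{9}$$
*then each $W\in\mathcal W$ splits at most $C\delta m$ indices.*

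**Proof.** We use induction on $r$. The case $r=0$ is trivial. Let $\mathcal W$ be a family on $\mathbb R^{r+1}$, and write $x_k=(z_k,y_k)$ and $x'_k=(z'_k,y'_k)$.

Take $W^\pm_\xi$ from (O3), and apply (O2) to both families to obtain $\psi_{j,\xi}$ and $V_{j,\xi}$. Let $\mathcal W'$ be the definable family on $\mathbb R^r$ consisting of all sets $V_{j,\xi}$ and $\{\psi_{j,\xi}<\psi_{j,\xi'}\}$.

Append two fixed distinct points to every tuple $S$. Each $\iota\in[c]\times[m+2]^c$ then selects a parameter $\xi(S,\iota)$. The classifiers of $S$ are of two kinds:

- those given by induction for $\mathcal W'$ and the projected tuple, applied to $z$;
- the functions $\mathbf 1[y\ge\psi_{j,\xi(S,\iota)}(z)]$ and $\mathbf 1[y\le\psi_{j,\xi(S,\iota)}(z)]$, for all $j$ and $\iota$.

They lie in one definable class that does not depend on $m$.

Fix $W\in\mathcal W$. Choose $\iota$ so that $\xi=\xi(S,\iota)$ satisfies (O3) for $W$ and the extended tuple, and put $\xi'=\xi(S',\iota)$. Suppose that $W$ splits $k$. If $x_k\in W$, then $W_\xi^-$ splits $k$. Otherwise $W^+_\xi$ does.

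By (O2), either some $V_{j,\xi}$ splits $k$ in the projection, or a classifier $g_{S,u}$ of the second kind, with this $\iota$, takes different values at $x_k$ and $x'_k$. In the latter case, assume that $k$ is not among the at most $\delta m$ exceptions in (2) for $u$. Then (9) gives
$$g_{S,u}(x_k)=g_{S',u}(x'_k)\ \ne\ g_{S',u}(x_k)=g_{S,u}(x'_k).$$
So $\psi_{j,\xi}-\psi_{j,\xi'}$ has strictly opposite signs at $z_k$ and $z'_k$. Hence $\{\psi_{j,\xi}<\psi_{j,\xi'}\}$ splits $k$ in the projection.

For the fixed $W$, the number of columns $u$ and of sets in $\mathcal W'$ involved is bounded independently of $m$. The induction hypothesis completes the proof. ∎

To prove Theorem 2(2), add the two constants to $\mathcal G$, and let $v$ be its VC dimension. Take $\delta=1/(2C)$ and $m=\lceil c_0v/\delta^2\rceil$. Let $\tau(S)=(g_{S,u}(x_k))_{k,u}$, and let $P(S)$ be the set of points of $S$. Under the hypotheses of Definition 2, a set $W$ that contains $S'$ splits at most $m/2$ indices, so it meets $P(S)$. This is a comparison scheme, and Proposition 8 applies.

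## B Proofs for Adaptive Adversaries

### B.1 From Brackets to Regret

An *$\epsilon$-bracketing* of $\mathcal F$ is a finite partition of $\mathcal F$ in which the functions of each part agree outside a measurable set $Z$ with $\sup_{\mu\in\mathcal U}\mu(Z)\le\epsilon$. Let $L(\epsilon)$ be $1$ plus the logarithm of the least number of parts, or $\infty$ if no bracketing exists.

We use two standard bounds for $p$ experts [CL06, Chapters 1 and 2]. Anytime Hedge with absolute loss has regret at most $2\sqrt{t\ln p}$ after $t$ rounds. Weighted majority makes at most $3(\ell+\log p)$ mistakes if some expert makes $\ell$.

**Proposition 12.** *We have $\mathcal R_T^{\rm ad}\lesssim(\log T)^{3/2}\,\Phi_T(L)$ and $\mathcal R_T^{{\rm ad},\star}\lesssim\Phi_T^\star(L)$. If $L$ is finite everywhere, then $\mathcal R^{\rm ad}_T=o(T)$.*

**Proof.** If $\sup_\mu\mu(Z)\le\epsilon$, then $n_Z=\#\{t:x_t\in Z\}$ satisfies $\mathbb Ee^{n_Z}\le e^{2\epsilon T}$ against any adaptive adversary. So for $p$ such sets,
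$$\mathbb E\max_Zn_Z\le2\epsilon T+\ln p.\tag{10}$$
Hedge over one function from each part of an $\epsilon$-bracketing therefore has regret $O(\epsilon T+L(\epsilon)+\sqrt{TL(\epsilon)})$. This proves the last claim.

Let $\epsilon_j=2^{-j}$, and let $q$ be the largest $j$ with $L(\epsilon_j)\le\epsilon_jT$. Since $L(1)=1$ and $L\ge1$, we have $0\le q\le\log T$. By maximality, $\epsilon_qT\le2\Phi_T^\star(L)$. In the realizable case, weighted majority at scale $\epsilon_q$ makes $O(\epsilon_qT)$ expected mistakes, by (10).

For the agnostic case, let $\mathcal P_0=\{\mathcal F\}$, and let $\mathcal P_j$ be the common refinement of optimal bracketings at scales $\epsilon_1,\dots,\epsilon_j$, for $j\le q$. These partitions form a tree. Each $w\in\mathcal P_j$ has a set $Z_w$ of mass at most $\epsilon_j$ outside which its functions agree. Since $\ln|\mathcal P_j|\le q\epsilon_jT$, (10) gives
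$$\mathbb E\max_{w\in\mathcal P_j}n_{Z_w}\le(q+2)\epsilon_jT .$$

Each leaf outputs the value of a fixed member. An inner node $w$ outputs the common value of its functions if $x_t\notin Z_w$. Otherwise it outputs the Hedge average of its children's outputs, where Hedge runs only on such rounds. The learner predicts $1$ with the probability output by the root.

Outside $Z_w$, the node $w$ and all its children give the same output. So the absolute loss of $w\in\mathcal P_j$ exceeds that of any child by at most $2\sqrt{n_{Z_w}L(\epsilon_{j+1})}$. Summing along the path to the best function in hindsight and using Jensen's inequality,
$$\mathcal R_T^{\rm ad}\le(q+2)\epsilon_qT+\sum_{j=1}^{q}2\sqrt{2(q+2)\,\epsilon_jT\,L(\epsilon_j)}.$$
For $j\le q$ we have $L(\epsilon_j)\le\epsilon_jT$, and so $\sqrt{\epsilon_jTL(\epsilon_j)}\le\Phi_T(L)$. ∎

### B.2 From Nets to Brackets

Let $\mathcal V\subseteq\mathcal C$ be the family of wedges $\{f=1,\,g=0\}$ with $f,g\in\mathcal F_{\rm lin}$.

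**Lemma 13.** *For $\mathcal F_{\rm lin}$ and $n=d+1$, we have $L(\epsilon)\lesssim n^3H_{\mathcal V}(\epsilon/(2n))$.*

**Proof.** Write $f_a(x)=\mathbf 1[\langle a,\bar x\rangle\ge0]$. Let $P$ be a smallest $\epsilon/(2n)$-net for $\mathcal V$, together with $n$ affinely independent points. If $f_a$ and $f_b$ agree on $P$, both of their wedges miss $P$. Then $\mu(f_a\ne f_b)\le\epsilon/n$ for all $\mu\in\mathcal U$.

For $a\ne0$, consider the cone of vectors $b$ such that, for each $x\in P$, the value $\langle b,\bar x\rangle$ is zero or has the sign of $\langle a,\bar x\rangle$. This cone is polyhedral and pointed. By Carathéodory's theorem, $a$ is a strictly positive combination of extreme rays $r_1,\dots,r_p$ with $p\le n$.

Each extreme ray is cut out by $n-1$ equations $\langle b,\bar x\rangle=0$ with $x\in P$, so there are at most $2|P|^{n-1}$ rays in all. Group the vectors $a$ by their chosen sets of rays, with $a=0$ in a group of its own. There are at most $(1+2|P|^{n-1})^n$ groups, which gives the stated size.

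Fix a group. All strictly positive combinations of its rays have the same signs on $P$. Put $b_{i,t}=r_i+t^{-1}\sum_jr_j$ for integers $t\ge1$. The set $Z_t$ where the classifiers $f_{b_{1,t}},\dots,f_{b_{p,t}}$ do not all agree has mass at most $\epsilon$ under every $\mu\in\mathcal U$.

Each member of the group is a positive combination of the $b_{i,t}$ for all large $t$. So the classifiers of the group agree outside $\liminf_tZ_t$, which has mass at most $\epsilon$ by Fatou's lemma. ∎

Since $H_{\mathcal V}\le H_{\mathcal C}$, Proposition 12, Lemma 13 and (1) complete the proof of Theorem 1.

For Theorem 2(1), apply (O3) to $\mathcal F$, and let $\mathcal W=\{W^+_\xi\setminus W^-_\xi\}$. Let $P$ be a smallest $\epsilon$-net for $\mathcal W$ with two points added, and group the members of $\mathcal F$ by their parameter $\xi\in[c]\times P^c$. The functions of a group agree outside $W^+_\xi\setminus W_\xi^-$. This set misses $P$, so it is not $\epsilon$-heavy. Hence $L(\epsilon)\le1+\log c+cH_{\mathcal W}(\epsilon)$, and Proposition 12 applies.

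## C Proofs for the Instantiations

**Proof of Corollary 4.** For $j\ge1$, let $P_j$ be a smallest $2^{-j}$-net for $\mathcal C$. It is finite by Theorem 1. Define
$$\mu_0=\sum_{j\ge1}2^{-j}\,\mathrm{Unif}(P_j),\qquad\sigma_j=\frac{2^{-j}}{|P_j|},\qquad\rho(t)=\inf\big(\{2^{-j}:t<\sigma_j\}\cup\{1\}\big).$$
A convex set with $\mu_0(W)<\sigma_j$ misses $P_j$, so $\mu(W)<2^{-j}$ for all $\mu\in\mathcal U$. Thus $\mathcal U\subseteq\mathcal U':=\mathcal U_{\mu_0,\rho}(\mathcal C)$.

Given $\epsilon$, choose $j$ with $\epsilon/2\le2^{-j}<\epsilon$. A wedge that is $\epsilon$-heavy for $\mathcal U'$ has $\mu_0$-mass at least $\sigma_j$. Wedges have VC dimension $O(d)$, so by the $\epsilon$-net theorem [HW87], $O((d/\sigma_j)\log(2d/\sigma_j))$ points meet all such wedges.

For $\epsilon\ge1/T$, the net entropy of $\mathcal V$ under $\mathcal U'$ is therefore at most $O(d\log T)\cdot H_{\mathcal C}(\epsilon/2)$, where $H_{\mathcal C}$ refers to $\mathcal U$. Smaller scales contribute at most $1$ to $\Phi_T$ and $\Phi_T^\star$. Now apply Lemma 13 and Proposition 12 to $\mathcal U'$, and the lower bounds of Theorem 1 to $\mathcal U$. ∎

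**Proof of Corollary 5.** For part 1, trees and bracketings pull back along $\varphi$, and Lemma 7 and Proposition 12 hold on any measurable space.

For part 2, a tree for $\mathcal F_{\rm lin}$ is also a tree for $\mathcal F$. For the upper bound, fix $\psi$ and choose a part of an $\epsilon/p$-bracketing for each $f_i$. This gives $L_{\mathcal F}(\epsilon)\le\log|\Psi|+p\,L_{\mathcal F_{\rm lin}}(\epsilon/p)$. Conclude with (1) and Proposition 12. ∎

**Proof of Proposition 6.** Identify an interval $[a,b]$ with the point $(a+b,ab)$. For $\theta\in[0,1]$, the halfplane $f_\theta(p,q)=\mathbf 1[\theta p-q-\theta^2\ge0]$ labels $[a,b]$ by $\mathbf 1[\theta\in[a,b]]$.

For every $N\ge2$ and every interval $[i/N^j,(i+1)/N^j]\subseteq[0,1]$ with $0\le j<N$, put in $\mathcal U$ the uniform distribution on its $N$ equal subintervals.

An adaptive adversary takes $N=T$ and starts at $[0,1]$. In each round it samples a subinterval and labels it by a fair coin. It moves to that subinterval if the label is $1$, and to a different subinterval otherwise. Any $\theta$ in the interior of the last interval realizes all labels. Hence $\mathcal R_T^{{\rm ad},\star}\ge T/2$.

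Now fix $\epsilon>0$. Under a distribution with $N>4/\epsilon$, each set $\{f_\theta=1\}$ has mass at most $2/N<\epsilon/2$. The remaining distributions are supported on one finite set. Choose one function for each labeling of this set that $\mathcal F$ realizes. Every $f_\theta$ is then within $\epsilon$ of one chosen function under all $\mu\in\mathcal U$. Hedge over the chosen functions has oblivious regret at most $\epsilon T+O_\epsilon(\sqrt T)$. Since $\epsilon$ is arbitrary, $\mathcal R_T^{\rm ob}=o(T)$. ∎
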